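# Tight Inapproximability of Pattern Discovery for Structured Probabilistic Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Structured Inference in Probabilistic Relational Models (PRM) saves work by processing each repeated pattern of instances only once. Torti, Gonzales and Wuillemin proved that choosing the patterns optimally is NP-hard. We determine how well they can be chosen. Let $n$ be the number of instances and $W$ the least cost of variable elimination in the ground Bayesian network, an elimination being charged the size of its product table. Patterns never reduce the cost below $\max\{W/n,2\sqrt W\}$. We prove that, for every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish systems where they reduce it to $W^{1/2+\varepsilon}$ from systems where they cannot reduce it below $(1-\varepsilon)W$. The same holds with $O(W/n)$ in place of $W^{1/2+\varepsilon}$. Both results hold on singly connected ground networks when the classes are part of the input. There, the best polynomial-time approximation ratio is therefore $\Theta(n)$ unless P = NP. They also hold, with a loss of $\log^3 n$ in the second, for one fixed PRM with four classes and Boolean attributes, on ground networks of logarithmic treewidth.

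*Keywords:* Probabilistic Relational Models; Bayesian networks; inference; pattern mining; hardness of approximation.

## 1. Introduction

Large Bayesian networks (BN) [1] are often assembled from many copies of a few fragments. Object-oriented BNs and Probabilistic Relational Models (PRM) describe these fragments as classes and their copies as instances [2, 3]. Structured Inference takes advantage of this description: a variable used only inside its class is eliminated once, and the result serves for all the instances [3, 4].

Combinations of instances may be repeated too. Torti, Gonzales and Wuillemin [5] proposed to detect such patterns and to treat them as new, *dynamic* classes. Their main theorem states that finding the patterns that minimize the number of operations is NP-hard, even when the ground BN is singly connected. They also give a mining heuristic, without a worst-case guarantee. On the systems built in their proof, the optimal cost is within a constant factor of the cost of ground inference. That proof thus leaves open the existence of a constant-factor approximation.

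Their reduction, from Vertex Cover to a chain of instances, resembles those used in grammar-based compression. The smallest grammar problem is NP-hard to approximate within $8569/8568$ [6], and is NP-hard over fixed alphabets [7], even binary ones [8]. Its one-level variant, the closest to pattern discovery on chains, is NP-hard over five letters [7]. These results concern strings, and we know of no stronger lower bound for pattern discovery itself.

In this paper, we show that pattern discovery is essentially as hard to approximate as it can be. Suppose that ground inference costs $W$ on a system of $n$ instances. The speed-up due to patterns never exceeds $\min\{n,\sqrt W/2\}$. We prove that, even when a speed-up of $W^{1/2-\varepsilon}$ or of $\Omega(n)$ is promised, it is NP-hard to find patterns that save an $\varepsilon$ fraction of the work. This holds for singly connected ground BNs, with the classes given in the input. With $\Omega(n/\log^3n)$ in place of $\Omega(n)$, it also holds for a single fixed Boolean PRM. In all our systems, ground inference takes polynomial time and an almost optimal elimination order is known. The difficulty therefore lies in the choice of the patterns.

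The reductions start from the hardness of Label Cover [9, 10, 11], encoded by a conflict graph in the manner of [12], and from a theorem of Guruswami and Lee on rainbow colorings [13]. Using colorings to make a maximum load hard to approximate is familiar from vector scheduling [14]. Our main tool is a gadget that we call a *lock*. A pattern containing a whole lock occurs only once, whereas all locks look alike once any one of their layers is left out. Hiding a permutation in this way is in the spirit of the twisted graphs of Cai, Fürer and Immerman [15].

Sections 2 and 3 recall PRMs and define the cost of Structured Inference. Section 4 states the results, Section 5 describes the reductions, and Section 6 concludes. The proofs are gathered in an appendix in Section 7.

## 2. Probabilistic Relational Models

We use the framework of [5]. A *class* has a nonempty set of *attributes*, which are random variables with at least two values, and a set of *reference slots*. Each attribute has a conditional probability table (CPT). Its parents are attributes of the same class or attributes $\rho.X$ reached through a slot $\rho$. The range of a slot may be an *interface*, i.e., a list of attributes. The slot can then be bound to an instance of any class that has these attributes.

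A *system* is a finite set of instances of classes in which every slot $c.\rho$ is bound to an instance. The attributes of all the instances form the *ground BN*. Two instances are adjacent in the *boundary graph* if an arc of the ground BN joins them. Throughout, $n$ denotes the number of instances. A BN is *singly connected* if it has no undirected cycle.

## 3. Structured Inference

Variable Elimination [16] maintains a pool of tables, initially the CPTs. To eliminate $X$, it multiplies the tables containing $X$ and sums $X$ out. As in the proof of the theorem of [5], the task is to eliminate all the variables, and each step costs the number of entries of its product. We write $W$ for the least total cost over all elimination orders of the ground BN.

Substituted patterns may not share an instance [5, Rule 1], so a choice of patterns is a partition of the instances into *blocks*. A variable is *inner* if all its children lie in its own block, and *outer* otherwise.

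**Definition 1 (Matching blocks).** *Two blocks $B,B'$ match if there is a bijection $f:B\to B'$ such that:*

- *(M1) $f$ preserves classes, and for every slot $\rho$ of every $c\in B$, we have $c.\rho\in B$ if and only if $f(c).\rho\in B'$, in which case $f(c.\rho)=f(c).\rho$;*
- *(M2) a variable of $B$ is outer if and only if its image is, and two slots leading out of $B$ are bound to the same instance if and only if their images are.*

*A dynamic class is an equivalence class of matching blocks of the partition.*

**Definition 2 (Plan).** *A plan consists of a partition, an order of the inner variables for each dynamic class, and an order of the outer variables. Inner variables are eliminated first, once per dynamic class, and the resulting tables are copied to all its blocks. The outer variables are eliminated next. The cost of the plan is the cost of these eliminations, plus one unit per block for using its tables. The least cost of a plan is denoted by $\mathrm{OPT}$.*

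A plan unfolds into an elimination order of the ground BN: first the inner variables, block after block, and then the outer ones. Let $\kappa(X)$ be the cost of eliminating $X$ in this order. An inner variable occurs only in CPTs of its own block, so $\kappa(X)$ is also the cost of the corresponding step of the plan. If $X$ is inner, let $\mu(X)$ be the number of blocks in the dynamic class of its block. If $X$ is outer, let $\mu(X)=1$. A plan with $p$ blocks then has

$$\mathrm{cost}=p+\sum_X\frac{\kappa(X)}{\mu(X)}.\tag{1}$$

Our hardness results are insensitive to several conventions in these definitions. Their lower bounds use neither (M2) nor the term $p$, and allow arbitrary blocks. Their cheap plans satisfy (M2), pay for $p$, and use only blocks that are connected in the boundary graph.

## 4. Pattern Discovery: Problem and Approximability

We first bound what patterns can achieve.

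**Proposition 1.**

1. *Every system satisfies $\max\{W/n,\,2\sqrt W\}\le\mathrm{OPT}\le W+1$.*
2. *For every fixed finite set of classes, $W/\mathrm{OPT}=O(n/\log n)$.*
3. *If the ground BN is singly connected, a one-block plan of cost at most $2W+1$ can be computed in polynomial time.*

If blocks must be connected, the single block is replaced by the components of the boundary graph, which adds at most $W/2$ to the cost.

On singly connected networks, ignoring all repetitions is thus an $O(\min\{n,\sqrt W\})$-approximation. For a fixed PRM supplied with an elimination order of cost $O(W)$, it is an $O(\min\{n/\log n,\sqrt W\})$-approximation. We show that these guarantees can hardly be improved, in two settings.

- **Singly connected setting.** The classes are part of the input, and the ground BN is singly connected.
- **Boolean setting.** The PRM is one fixed set of four classes, independent of $\varepsilon$. All attributes are Boolean and have at most two parents.

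**Theorem 1.** *For every $\varepsilon\in(0,1/2)$, and in each of the two settings, it is NP-hard to distinguish systems with*

$$\mathrm{OPT}\le W^{1/2+\varepsilon}$$

*from systems with $\mathrm{OPT}\ge(1-\varepsilon)W$.*

**Theorem 2.** *For every $\varepsilon\in(0,1/2)$, there is a constant $C$ such that it is NP-hard to distinguish systems with*

$$\mathrm{OPT}\le \begin{cases}C\,W/n&\text{in the singly connected setting,}\\ C\,W\log^3n\,/\,n&\text{in the Boolean setting,}\end{cases}$$

*from systems with $\mathrm{OPT}\ge(1-\varepsilon)W$.*

In both theorems, the hard systems have $W$ polynomial in $n$ and come with an elimination order of cost $(1+o(1))W$. In the Boolean setting, their ground BNs have treewidth $O(\log n)$. The constants and the degree of the polynomial depend on $\varepsilon$.

**Corollary 1.** *Assume P $\ne$ NP, and let $\varepsilon\in(0,1/2)$.*

1. *In either setting, no polynomial-time algorithm finds a partition supporting a plan of cost less than $(1-\varepsilon)W$ on all sufficiently large systems that satisfy the upper bound of Theorem 1. The same holds for the upper bound of Theorem 2.*
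2. *In either setting, no polynomial-time algorithm has asymptotic approximation ratio $W^{1/2-\varepsilon}$. For some $c>0$, none has asymptotic ratio $cn$ in the singly connected setting, or $cn/\log^3n$ in the Boolean setting.*

By Proposition 1, the exponent $1/2$ is optimal, the bound $cn$ is optimal up to its constant, and a fixed PRM must lose at least one logarithm.

## 5. The Reductions

### 5.1. Conflict systems

Both theorems go through the following intermediate problem.

**Definition 3 (Conflict system).** *A $(K,R)$-conflict system has $g$ groups, each made of $K$ positions numbered $1,\dots,K$, and a nonempty set $E$ of $R$-tuples of positions, called conflicts. A set of positions is free if it does not contain all the positions of any conflict. It touches a group if it contains one of its positions. The system is $\delta$-blocked if every free set touches at most $\delta g$ groups.*

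**Lemma 1.** *Let $\delta\in(0,1)$.*

1. *For every $K\ge2$, it is NP-hard to distinguish $(K,2K)$-conflict systems that have a free set with exactly $K-1$ positions in every group from $\delta$-blocked ones.*
2. *There are constants $K\ge2$ and $\Delta$ such that it is NP-hard to distinguish $(K,2)$-conflict systems that have a free set with exactly one position in every group from $\delta$-blocked ones. Here every position lies in at most $\Delta$ conflicts, every conflict joins two different groups, and no two conflicts join the same two positions.*

### 5.2. From conflicts to systems

Take a $(K,R)$-conflict system with $K,R\ge2$, and a power of two $H\ge2$. Put

$$(h,w)=\begin{cases}(H,\,1)&\text{in the singly connected setting,}\\(2,\,\log_2H)&\text{in the Boolean setting,}\end{cases}$$

so that $h^w=H$. Every slot ranges over the interface consisting of one attribute $X$ with $h$ values. A *probe* on a slot $\rho$ is a childless Boolean attribute whose only parent is $\rho.X$. The numerical entries of the CPTs play no role. We use the following classes.

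- $\mathcal A$ has a parentless attribute $X$ and no slot.
- $\mathcal T$ has two slots, each with a probe.
- $\mathcal L$ has a parentless attribute $X$ and three slots $\mathsf{own},\mathsf{back},\mathsf{side}$, each with a probe.
- In the Boolean setting, $\mathcal P$ has two slots and one childless Boolean attribute whose parents are the two referenced attributes.
- In the singly connected setting, $\mathcal Q$ has $K-1$ slots and an attribute $X$ whose parents are the $K-1$ referenced attributes.

**Keys.** Each position receives $w$ instances called *keys*. We identify a key with its attribute $X$. In the Boolean setting, all keys have class $\mathcal A$, and every two keys of a group are referenced by their own instance of $\mathcal P$, called a *coupler*. In the singly connected setting, the first $K-1$ keys of a group have class $\mathcal A$, and the last one has class $\mathcal Q$ and references the others. In both cases, any two keys of a group occur together in some CPT.

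**Locks.** For every conflict, and every choice of keys $x_1,\dots,x_R$ in its $R$ successive positions, we create a *lock*. There are $M=|E|w^R$ locks. Let $b=\lceil\log_2M\rceil+1$. Since $b!\ge2^{b-1}\ge M$, we can give the locks pairwise distinct permutations of $\{1,\dots,b\}$. The lock with keys $x_1,\dots,x_R$ and permutation $\pi$ has the following new instances.

- For each $j<R$, it has a *tie* of class $\mathcal T$, which references $x_j$ and $x_{j+1}$.
- For each $j\le R$, it has a *layer* of $b$ *cells* $c_{j,1},\dots,c_{j,b}$ of class $\mathcal L$. We call $x_j$ their *owner*.

Cells in the first and last layers have a *rank*: $c_{1,\ell}$ has rank $\ell$, and $c_{R,\ell}$ has rank $\pi(\ell)$. The slots of the cells are bound as follows.

- For $j>1$, $c_{j,\ell}.\mathsf{back}=c_{j-1,\ell}$.
- In layers $1$ and $R$, the slot $\mathsf{side}$ of the cell of rank $r>1$ is bound to the cell of rank $r-1$ in the same layer.
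- Every other slot of a cell is bound to its owner.

The lock thus consists of $b$ strands that join two ordered lists according to $\pi$.

**Wide locks.** For the singly connected case of Theorem 2, we need locks with a constant number of instances. There $R=2$ and $w=1$. Number the conflicts $1,\dots,M$. Add a class $\mathcal V$ with slots $\mathsf{own},\rho_1,\dots,\rho_M$, each with a probe. Add also *dummy* instances $d_{i,e}$ of class $\mathcal A$, for $i\le\Delta$ and $e\le M$. The *wide lock* of conflict $e$, with keys $x_1,x_2$, has one tie as before and two cells.

- The cell $u_e$ has class $\mathcal L$, and all its slots are bound to its owner $x_1$.
- The cell $v_e$ has class $\mathcal V$, and $v_e.\mathsf{own}$ is its owner $x_2$. If $e$ is the $i$-th conflict whose second key is $x_2$, then $v_e.\rho_e=u_e$, and $v_e.\rho_{e'}=d_{i,e'}$ for $e'\ne e$.

A system uses either ordinary locks only or wide locks only.

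The ground BN has two kinds of components. The first consists of the keys of a group, the attributes of its couplers, and probes. The second is a star made of the attribute $X$ of a cell or dummy and the probes on it. The ground BN is therefore singly connected in the first setting, and has treewidth at most $\max\{2,Kw-1\}$ in the second.

### 5.3. Properties of the construction

Let $\nu\ge n$ be the number of variables, and let

$$\Lambda=h+h^2+\dots+h^{Kw},\qquad\text{so that}\qquad H^K\le\Lambda\le2H^K.$$

Lemmas 2 to 5 hold for both kinds of locks.

**Lemma 2.** *In every elimination order, the keys of each group cost at least $\Lambda$ in total. An explicit order costs at most $g\Lambda+4h\nu$. Hence $g\Lambda\le W\le g\Lambda+4h\nu$.*

Call a block *locked* if it contains all the keys and cells of some lock.

**Lemma 3.** *A locked block matches no other block of the partition.*

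**Lemma 4.** *From any partition, one can compute in polynomial time a free set with the following property. If it touches $t$ groups, then every plan on this partition costs at least $(g-t)\Lambda$.*

Conversely, a free set $I$ defines a partition. Call a key *active* if its position is in $I$. Starting from singletons, merge the keys and couplers of each group. Then merge each active key with all the ties and cells that reference it. We call the result the *canonical partition* of $I$. Its blocks are connected, its active keys are inner, and each cell with an inactive owner is a singleton. Choose one block in each dynamic class, and let $\Gamma$ be the total number of groups in the chosen blocks.

**Lemma 5.** *If $I$ omits at most $a$ positions of each group, then its canonical partition supports a plan of cost at most*

$$5h\nu+2gH^a+\Gamma\Lambda.$$

To bound $\Gamma$, we show that canonical blocks do not see the permutations. For a system $S$ with ordinary locks, let $S^\circ$ be the system on the same instances in which every permutation is replaced by the identity. The canonical partition of $I$ is the same in $S$ and $S^\circ$.

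**Lemma 6.** *Every canonical block that contains a key, viewed in $S$, matches the same block viewed in $S^\circ$.*

## 6. Conclusion

On singly connected networks, pattern discovery has approximation threshold $\Theta(n)$ unless P = NP. In terms of the cost of ground inference, the threshold exponent is $1/2$, and this remains true for a fixed Boolean PRM with polynomial ground inference. Useful guarantees for mining algorithms such as that of [5] must therefore rest on further assumptions.

Our reductions use instances whose attributes lie in different parts of the ground BN, and their boundary graphs are not paths. We claim nothing new for the chains of single-attribute instances used in [5]. We also leave open the case where the PRM is fixed and the ground BN is singly connected at the same time, as well as the exact power of the logarithm in the Boolean setting.

## 7. Appendix: proofs

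**Proof of Proposition 1.**

*1.* A single block gives $\mathrm{OPT}\le W+1$. In (1), we have $\mu(X)\le p\le n$ and $\sum_X\kappa(X)\ge W$. Every plan thus costs at least $p+W/p$, which is at least $W/n$ and at least $2\sqrt W$.

*2.* The CPTs of a block of $s$ instances involve $O(s)$ variables with bounded domains. Its inner variables therefore cost at most $D^s$ in total, for a constant $D\ge2$. Take an optimal plan and put $s_0=\frac12\log_Dn$. The inner variables of blocks of size at most $s_0$ contribute at most $p\sqrt n\le\sqrt n\,\mathrm{OPT}$ to $\sum_X\kappa(X)$. Every other variable has $\mu(X)\le1+n/s_0$. Hence $W\le(\sqrt n+1+n/s_0)\,\mathrm{OPT}$.

*3.* Consider the scopes of the CPTs of the variables that have a parent or are isolated. Call them *families*, and let $N$ be the total size of their tables. As the BN is singly connected, two families share at most one variable, the moral graph is chordal, and each of its cliques lies in a family.

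An order without fill-in can be computed in polynomial time [17]. In this order, the scope of each product lies in a family, to which we charge the step. Each step charged to a family removes one of its variables, so these steps cost at most twice its table size. The total is at most $2N$.

It remains to show that $W\ge N$. In any order, assign each family to its first eliminated variable. Let $X$ be a non-isolated variable with $d$ values, and let the families assigned to it have table sizes $s_1,\dots,s_r$. They pairwise meet only in $X$, and $s_i/d\ge2$. Hence eliminating $X$ costs at least $d\prod_i(s_i/d)\ge\sum_is_i$. An isolated variable costs exactly the size of its table. ∎

**Proof of Lemma 1.**

*1.* We use the following case of the main theorem of Guruswami and Lee [13]. For all $K\ge2$ and $\eta>0$, it is NP-hard to distinguish between two kinds of $2K$-uniform hypergraphs:

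- those whose vertices can be colored with $K$ colors so that every hyperedge contains every color;
- those in which every independent set, i.e., every set containing no hyperedge, has at most an $\eta$ fraction of the vertices.

Take $\eta=\delta/K$. Create a group for each vertex $v$, with positions $(v,1),\dots,(v,K)$. For each hyperedge $e$ and color $i$, create a conflict listing the positions $(v,i)$ with $v\in e$.

If $\chi$ is a coloring of the first kind, then $\{(v,i):i\ne\chi(v)\}$ is free. Conversely, if $I$ is free, then $\{v:(v,i)\in I\}$ is independent for every $i$. For a hypergraph of the second kind, $I$ thus touches at most $K\eta g=\delta g$ groups.

*2.* We use the hardness of regular Label Cover, which follows from the PCP theorem [9], its bounded-occurrence form [10] and parallel repetition [11]. For every $\delta>0$, there are constants $K\ge2$, $K'$ and $d$ for which the following problem is NP-hard. The input is a bipartite graph on $U\cup V$, with all degrees at most $d$ and all vertices of $U$ of equal degree. Each edge $uv$ carries a map $\psi_{uv}:\{1,\dots,K\}\to\{1,\dots,K'\}$, and is satisfied if this map sends the label of $u$ to the label of $v$. One must distinguish inputs where some labeling satisfies all the edges from inputs where none satisfies more than a $\delta$ fraction.

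Create a group for each $u\in U$, with positions $(u,i)$. For $u\ne u'$, put $(u,i)$ and $(u',i')$ in one conflict, in either order, if some common neighbor $v$ has $\psi_{uv}(i)\ne\psi_{u'v}(i')$. Each position lies in at most $\Delta=d^2K$ conflicts.

A labeling that satisfies all the edges gives a free set with one position per group. Conversely, let a free set touch the groups of $U'\subseteq U$, and label each $u\in U'$ by one of its positions in this set. At every $v\in V$, the images of these labels agree. We can therefore satisfy all the edges incident to $U'$, which form a fraction $|U'|/|U|$ of the edges. ∎

**Proof of Lemma 2.** Two variables that occur in a common table continue to do so until one of them is eliminated. When a key is eliminated, the product therefore contains all the remaining keys of its group. The $Kw$ keys of a group thus cost at least $h^{Kw}+\dots+h=\Lambda$.

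For the upper bound, first eliminate the probes, at cost $2h$ each, and the coupler attributes, at cost $8=4h$ each. Then eliminate the attributes $X$ of the cells and dummies, at cost $h$ each. Every remaining table involves keys of a single group only, so each group costs at most $\Lambda$. ∎

**Proof of Lemma 3.** Let $B$ contain the keys and cells of a lock, and let $f:B\to B'$ satisfy (M1). It suffices to show that $B'$ meets $B$.

Suppose first that the lock is wide, with cells $u_e,v_e$. The instance $v_e$ is the only one whose slot $\rho_e$ is bound to an instance of class $\mathcal L$. Hence $f(v_e)=v_e$.

Suppose now that the lock is ordinary, with cells $c_{j,\ell}$ and permutation $\pi$. The layer of a cell is the number of cells visited when following $\mathsf{back}$ from it until a key is reached. In layers $1$ and $R$, its rank is obtained in the same way with $\mathsf{side}$. For the cells of our lock, these walks stay in $B$, final key included. So $f$ preserves their layers and ranks.

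The cells $c_{R,\ell}$ are linked by $\mathsf{side}$, so their images lie in the last layer of a single lock. Let this lock have cells $c'_{j,\ell}$ and permutation $\pi'$. Following $\mathsf{back}$ $R-1$ times from $f(c_{R,\ell})$ leads to $f(c_{1,\ell})$, which has rank $\ell$ and hence equals $c'_{1,\ell}$. Therefore $f(c_{R,\ell})=c'_{R,\ell}$. Comparing ranks gives $\pi'(\ell)=\pi(\ell)$ for every $\ell$. Distinct locks have distinct permutations, so the two locks coincide and $B'$ meets $B$. ∎

**Proof of Lemma 4.** Call a key *open* if it is inner and its block is not locked. Let $I$ be the set of positions that contain an open key. This set can be computed in polynomial time.

Suppose that $I$ contains all the positions of a conflict. Choose open keys $x_1,\dots,x_R$ in them, and consider the lock of this choice. Every tie or cell that references $x_j$ contains a child of $x_j$, and so lies in the block of $x_j$. The ties then force $x_1,\dots,x_R$ into a single block, which also contains all the cells of the lock. This block is locked, a contradiction. Hence $I$ is free.

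In a group that $I$ does not touch, every key is outer or lies in a locked block. By Lemma 3, it has $\mu=1$. By Lemma 2, each such group contributes at least $\Lambda$ to (1). ∎

**Proof of Lemma 5.** Probes and coupler attributes have no children, so they are always inner. In each dynamic class, eliminate them first, and then the other inner variables in any order. Eliminate the outer variables in any order.

In the unfolded order, every variable is then eliminated after all the probes and coupler attributes that are its children. As in Lemma 2, each non-key variable costs at most $4h$. Moreover, the product formed for a key involves only keys of its group.

The inner keys of a group thus cost at most $\Lambda$, so all inner keys together contribute at most $\Gamma\Lambda$ to (1). Outer keys are inactive, so a group has at most $aw$ of them. They cost at most $h+\dots+h^{aw}\le2H^a$ per group. Finally, $p\le n\le h\nu$. Summing these bounds gives the claim. ∎

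**Proof of Lemma 6.** As $I$ is free, each lock has an index $j_0$ such that $x_{j_0}$ is inactive. Define a permutation $\varphi$ of the instances as follows. In each lock, with its own $j_0$ and $\pi$, put

$$\varphi(c_{j,\ell})=c_{j,\pi(\ell)}\qquad\text{for } j\ge j_0,$$

and let $\varphi$ fix every other instance. Let $B$ be a canonical block containing a key. Each layer lies entirely inside or entirely outside $B$, so $\varphi(B)=B$.

We claim that, for every $c\in B$ and every slot $\rho$, the map $\varphi$ sends the instance $c.\rho$ of $S$ to the instance $\varphi(c).\rho$ of $S^\circ$. This is clear for keys, couplers and ties, which reference only keys. A cell $c\in B$ has an active owner, so it lies in a layer $j\ne j_0$.

- If $j<j_0$, then $\varphi$ fixes $c$ and all the instances it references. Since $j<R$, its slots are bound in the same way in both systems.
- If $j>j_0$, then layers $j$ and $j-1$ are both permuted by $\pi$, which settles $\mathsf{back}$. The slot $\mathsf{own}$ is bound to the owner in both systems, and so is $\mathsf{side}$ when $j<R$. When $j=R$, the map $\varphi$ sends the cell of rank $r$ in $S$ to $c_{R,r}$, which has rank $r$ in $S^\circ$. This settles $\mathsf{side}$.

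Since $\varphi$ is a bijection on all the instances, the claim gives (M1) and the condition on slots in (M2).

It remains to compare the outer variables. A key is fixed by $\varphi$ and is referenced by the same instances in both systems. The attribute $X$ of a cell of $B$ in layer $j$ is outer exactly when $j<R$ and layer $j+1$ lies outside $B$. This condition is the same for the whole layer and in both systems. All other variables are inner. ∎

In the next two proofs, we may assume that the conflict system is as large as needed. Indeed, taking disjoint copies preserves both cases of Lemma 1. Asymptotic notation refers to its size, with $\varepsilon$ fixed, and we put $\delta=\varepsilon/2$.

**Proof of Theorem 1.**

**1. The system.** Let $K=\lceil1/\varepsilon\rceil\ge3$ and $R=2K$. Take a conflict system from Lemma 1(1), with $g_0$ groups and conflict set $E_0$, and put $s=g_0+|E_0|$. Let $H$ be the power of two with $s^2\le H<2s^2$. Form the disjoint union of $m=H^{K-1}$ copies of this conflict system, so that $g=mg_0$. Apply Section 5.2 to the union, with ordinary locks. This takes polynomial time.

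We have $b=O(\log H)$ and $w\le\log_2H$, so

$$\nu=O(ms\log^{R+1}H)=o(H^K),\qquad h\nu=o(H^{K+1}).$$

Also $g\Lambda\ge H^{2K-1}\ge H^{K+1}$. By Lemma 2, $W=(1+o(1))g\Lambda$, and the order given there costs $(1+o(1))W$. Since $H\le n$ and $g\le n$, the cost $W$ is polynomial in $n$. In the Boolean setting, the treewidth is $O(\log n)$.

**2. The blocked case.** The union is $\delta$-blocked. By Lemma 4,

$$\mathrm{OPT}\ge(1-\delta)g\Lambda\ge(1-\varepsilon)W$$

for large $s$.

**3. The free case.** Use the same free set, omitting one position per group, in all the copies. In $S^\circ$, the $m$ copies are identical, and so are their canonical partitions. By Lemma 6, every block of $S$ that contains a key matches a block of the first copy. Hence $\Gamma\le g_0\le\sqrt H$. Lemma 5 with $a=1$ gives

$$\mathrm{OPT}\le5h\nu+2g_0H^K+2g_0H^K\le H^{K+1}$$

for large $s$. Finally, $W\ge H^{2K-1}$ and

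$$\frac{K+1}{2K-1}=\frac12+\frac3{4K-2}\le\frac12+\frac1K\le\frac12+\varepsilon.$$

So $\mathrm{OPT}\le W^{1/2+\varepsilon}$. ∎

**Proof of Theorem 2.**

**1. The system.** Take a conflict system from Lemma 1(2), so that $R=2$ and $|E|=O(g)$. Let $H$ be the power of two with $g^2\le H<2g^2$.

In the singly connected setting, use wide locks. Then $M=O(g)$, $n=O(g)$ and $\nu=O(g^2)$, so $h\nu=O(H^2)$. In the Boolean setting, use ordinary locks. Then $M=O(g\log^2g)$, $b=O(\log g)$ and $n\le\nu=O(g\log^3g)$, so $h\nu=O(H)$.

In both settings, $h\nu=O(\Lambda)$. By Lemma 2, $W=(1+O(1/g))g\Lambda$, and the order given there costs $(1+o(1))W$. The construction takes polynomial time. Since $g\le n$, the cost $W$ is polynomial in $n$, and the treewidth in the Boolean setting is $O(\log n)$.

**2. The blocked case.** Lemma 4 again gives $\mathrm{OPT}\ge(1-\delta)g\Lambda\ge(1-\varepsilon)W$ for large $g$.

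**3. The free case.** Let $I$ be free, with one position in each group. No lock has two active keys. A canonical block $B$ containing keys therefore consists of a single group, with its couplers, and of the ties and cells that reference its active keys. We claim that the dynamic class of $B$ is determined by the following data:

- the number, in $\{1,\dots,K\}$, of its active position;
- the number of conflicts in which this position comes first, and the number in which it comes second;
- which positions of the group lie in at least one conflict.

For ordinary locks, Lemma 6 allows us to check this in $S^\circ$. Given two blocks with the same data, pair their keys and couplers according to their places in the group. Pair the conflicts through their active positions, respecting first and second place. Then pair the locks of paired conflicts according to the places of their two keys within their positions. This pairs all ties and cells, and gives a bijection satisfying (M1).

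For (M2), consider first the slots that lead out of the block. There are two kinds.

- Each tie has one slot bound to a key of another group. Distinct conflicts through the active position lead to distinct positions. So two such slots are bound to the same key exactly when they come from the same conflict and the same choice of key in the other position. The pairing preserves this.
- The remaining ones are the slots $\mathsf{back}$ of second-layer cells for ordinary locks, and the slots $\rho_1,\dots,\rho_M$ of the cells $v_e$ for wide locks. They are bound to pairwise distinct non-key instances. For wide locks, this is because the cells $v_e$ of the block have the same owner, and so use dummies $d_{i,e'}$ with different indices $i$.

The outer variables of the block are the attributes $X$ of its first-layer cells (the cells $u_e$ for wide locks), and its inactive keys whose positions lie in a conflict. The pairing preserves these too, which proves the claim.

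Thus $\Gamma\le K(\Delta+1)^22^K=O(1)$. Lemma 5 with $a=K-1$ gives

$$\mathrm{OPT}\le5h\nu+2gH^{K-1}+\Gamma\Lambda=O(\Lambda)=O(W/g).$$

It remains to note that $g=\Omega(n)$ in the singly connected setting, and $g=\Omega(n/\log^3n)$ in the Boolean setting. ∎

**Proof of Corollary 1.**

*1.* Run the supposed algorithm on the system built above, and apply Lemma 4 to the partition it returns. In the free case, this partition supports a plan of cost less than $(1-\varepsilon)W\le(1-\delta)g\Lambda$. The computed free set then touches more than $\delta g$ groups. In the blocked case, no such set exists. We could thus decide the corresponding problem of Lemma 1 in polynomial time.

*2.* On the free cases of Theorem 1 with parameter $\varepsilon/2$, an algorithm of ratio $W^{1/2-\varepsilon}$ would return a plan of cost at most $W^{1-\varepsilon/2}=o(W)$. On the free cases of Theorem 2 with parameter $1/4$, an algorithm of ratio $cn$, or $cn/\log^3n$ in the Boolean setting, would return a plan of cost at most $cCW$. With $c=1/(2C)$, both conclusions contradict part 1. ∎

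**Remark (Counting individual operations).** An elimination that multiplies $r$ tables into a product of size $\kappa$ performs between $\kappa/2$ and $r\kappa$ additions and multiplications. Here $r$ is at most one plus the number of children of the eliminated variable. With this finer count, the bound of Lemma 4 is at worst halved. In Lemma 5, the non-key variables and the final product of constants still cost $O(h\nu)$. The key terms are multiplied by at most one plus the largest number of children of a key. That number is $O(H)$ in Theorem 1, and is $O(1)$ and $O(\log^2n)$ in the two settings of Theorem 2. Hence Corollary 1(2) also holds for this count, with $\log^5n$ in place of $\log^3n$.
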